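# How Faithful Can a Multiset Embedding Be? Logarithmic Distortion for the Earth Mover's Distance in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multisets of vectors are commonly compared with the earth mover's distance $\mathcal W_1$, whereas most learning methods expect feature vectors. For $n$-point multisets in $\{0,\dots,\Delta\}^d$, the best known embedding of $\mathcal W_1$ into $L_1$ has distortion $O(\log n\cdot\log(d\Delta))$, and the best lower bound is $\Omega(\log n)$. *Can a feature map chosen before seeing any data attain the lower bound?* We prove that it **can**. A single explicit map has distortion at most $18\ln(en)$ on all $n$-point multisets in $\mathbb R^d$, for every $n$ and $d$, with no bound on the coordinates. Mean pooling admits no such dimension-free guarantee. Nor does a logarithmic bound hold for measures with $N$ atoms of arbitrary weights, whose optimal distortion we show to be polynomial in $N$.

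## 1. Introduction

Point clouds, bags of word vectors and the neighbourhoods aggregated by a graph neural network are all multisets of vectors. A permutation-invariant model first turns such a multiset into a feature vector, and the later stages see only the geometry of these features. The features should therefore preserve the natural distance between multisets, which is the $1$-Wasserstein or earth mover's distance $\mathcal W_1$.

Euclidean features cannot do this well. Already on the line, $n$-point multisets contain a rescaled Hamming cube $\{0,1\}^n$, which forces distortion $\sqrt n$ (Enflo, 1969). The standard target is instead $L_1$, which still provides positive definite kernels, locality-sensitive hashing and fast nearest neighbour search. We study the following question.

$$\textit{What is the least distortion with which $n$-point multisets, under $\mathcal W_1$, embed into $L_1$?}\tag{Q}$$

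For multisets in $\{0,\dots,\Delta\}^d$ with the $\ell_1$ ground norm, Andoni, Indyk and Krauthgamer (2008) obtained distortion $O(\log n\cdot\log(d\Delta))$. The work of Khot and Naor (2006) gives a lower bound of $\Omega(\log n)$. Even on the cube $\{0,1\}^n$ this leaves a gap between $\log n$ and $\log^2 n$, which to our knowledge has remained open. Chen et al. (2022) and Jayaram et al. (2024) reached approximation $\tilde O(\log n)$ for streaming and for nearest neighbour search. Their constructions depend on the pair being compared or on the database, so they do not embed the space of multisets.

Our main result (Theorem 1) answers (Q): the optimal distortion is $\Theta(\log n)$. The upper bound holds on all of $\mathbb R^d$, for each $\ell_p$ ground norm with $1\le p\le2$, and involves neither the dimension nor an aspect ratio. The same map serves all $n$, so it also compares multisets of different sizes.

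The construction cuts space into nested random cells that do not depend on the input. Each input then places its own landmark in each cell, at its barycentre. The features record the mass of the cell and the displacement of its landmark from the landmark of the parent cell. Two inputs generally disagree about the landmarks, and the features charge for exactly this disagreement.

### 1.1 Secondary Contributions

Theorem 1 yields positive definite kernels and data-independent hash families with the optimal logarithmic loss (Corollary 3). On the Hamming cube it yields a polynomial-time embedding with polynomially many coordinates, and hence $O(\log n)$-approximate near neighbour search in sublinear time (Corollary 4). This removes the data dependence and the $\log\log n$ factors from the guarantee of Jayaram et al. (2024) in that setting.

We also prove two new lower bounds. Every mean-pooled map $\mu\mapsto\int\varphi\,d\mu$ has distortion $\Omega(\log d)$, already on two-point multisets (Proposition 5). For measures with $N$ atoms of arbitrary weights, the optimal dimension-free distortion lies between $\Omega(N^{1/3})$ and $O(N)$ (Theorems 1 and 6). Weighted point sets are thus exponentially harder to embed than multisets with as many points.

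### 1.2 Related Literature

**Tree Embeddings.** Charikar (2002) and Indyk and Thaper (2003) embed $\mathcal W_1$ by recording the masses of the cells of a random hierarchical partition. With the trees of Fakcharoenphol, Rao and Talwar (2004), the distortion is logarithmic in the size of the *ground set*, which is $\Theta(d)$ on $\{0,1\}^d$. These maps, the map of Andoni et al. (2008) and the tree-sliced features of Le et al. (2019) are all linear in the measure. Backurs et al. (2020) obtain an $O(\log^2n)$ estimate, though not an embedding, by evaluating the tree matching in the ground metric.

The closest work to ours is Chen et al. (2022). They weight the edges of a quadtree by average distances among the points of *both* inputs, and we take from them the idea of controlling the cost by average radii of cells. What is new here is that each input uses its own vector-valued edges, together with an exact identity (Lemma 8) that bounds the radii without further losses.

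**Invariant Learning.** Sum pooling (Zaheer et al., 2017) with finitely many smooth features is not bi-Lipschitz (Amir et al., 2023). Bi-Lipschitz alternatives use sorting (Balan et al., 2022), max filters (Cahill et al., 2022) or sliced quantile functions (Amir and Dym, 2025). The Euclidean distortion of sorting-based maps is polynomial in $n$ (Dym et al., 2025).

**Techniques and Lower Bounds.** Random partitions are a familiar source of kernels (Rahimi and Recht, 2007; Balog et al., 2016). Harmonic sums like the one in Lemma 8 appear in Calinescu et al. (2001) and Fakcharoenphol et al. (2004), and for random coordinate cuts in Gupta et al. (2023). The lower bound in Corollary 2 is due to Khot and Naor, and we reproduce their argument. Lower bounds for planar grids, which we do not use, were proved by Naor and Schechtman (2007) and sharpened by Gartland and Ostrovskii (2026). Theorem 6 combines a recursion in the style of Newman and Rabinovich (2003) with an inequality of Talagrand (1993), used in the spirit of monotonicity testing (Khot, Minzer and Safra, 2018).

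## 2. Preliminaries

### 2.1 Multisets as Measures

For $\mathcal X\subseteq\mathbb R^d$, let $\mathcal P(\mathcal X)$ be the set of finitely supported probability measures on $\mathcal X$. We write $\mu(x)$ for $\mu(\{x\})$ and use two subclasses:

- $\mathcal M_n(\mathcal X)$ consists of the $n$-point multisets $\frac1n\sum_{i=1}^n\delta_{x_i}$, with repetitions allowed.
- $\mathcal P_{N,n}(\mathcal X)$ consists of the measures with at most $N$ atoms, each of mass at least $1/n$. The value $n=\infty$ permits arbitrary weights.

In particular, $\mathcal P_{n,n}$ contains all multisets with at most $n$ points. Given a norm $\|\cdot\|$ on $\mathbb R^d$, set

$$\mathcal W_1(\mu,\nu)=\min_{\pi}\sum_{x,y}\pi(x,y)\|x-y\|=\max_{f\ 1\text{-Lipschitz}}\int f\,d(\mu-\nu),$$

where $\pi$ ranges over the couplings of $\mu$ and $\nu$. The second formula, Kantorovich–Rubinstein duality, shows that $\mathcal W_1$ depends only on $\mu-\nu$.

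A map $F$ into an $L_1$ space has *distortion at most $D$* on a class $\mathcal C$ if, after rescaling,

$$\mathcal W_1(\mu,\nu)\le\|F(\mu)-F(\nu)\|_{L_1}\le D\,\mathcal W_1(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathcal C .$$

We write $c_1(\mathcal C)$ for the infimum of such $D$ over all maps.

### 2.2 Random Hyperplanes

We consider norms of the form

$$\|x\|=\int_{\mathbb S^{d-1}}|\langle\theta,x\rangle|\,\lambda(d\theta),\tag{1}$$

where $\lambda$ is a finite measure. The $\ell_1$ norm corresponds to $\lambda=\sum_i\delta_{\mathbf e_i}$. The $\ell_p$ norms with $1<p\le2$ have this form by the usual representation through $p$-stable variables.

**Separating Hyperplanes.** A hyperplane $H=(\theta,a)$ has the two sides $\{\langle\theta,\cdot\rangle>a\}$ and $\{\langle\theta,\cdot\rangle\le a\}$. Equip the set of hyperplanes with the measure $\Lambda=\lambda\otimes\mathrm{Leb}$. By (1), the hyperplanes separating $x$ from $y$ have measure $\|x-y\|$.

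Let $\chi(v)\in L_1(\Lambda)$ be the indicator of the hyperplanes separating $v$ from $0$. Then $\|\chi(u)-\chi(v)\|_{L_1}=\|u-v\|$. More generally, for $a,b\ge0$,

$$\|a\chi(u)-b\chi(v)\|_{L_1}=\min(a,b)\|u-v\|+(a-b)_+\|u\|+(b-a)_+\|v\|.\tag{2}$$

To see this, integrate the identity $|a\xi-b\zeta|=\min(a,b)|\xi-\zeta|+(a-b)_+\xi+(b-a)_+\zeta$, which holds for $\xi,\zeta\in\{0,1\}$.

**The Poisson Tessellation.** Let $\Pi$ be a Poisson process of pairs $(H,u)$, consisting of a hyperplane and an arrival time $u>0$, with intensity $\Lambda\otimes\mathrm{Leb}$. The *cell* $C_t(x)$ is the set of points not separated from $x$ by any hyperplane that has arrived by time $t$.

Almost surely, the arrival times are distinct, and each bounded set is cut by only finitely many hyperplanes in each bounded time interval. Two fixed points $x\neq y$ are first separated at an exponential time $\tau_{xy}$ of rate $\|x-y\|$.

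We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1): for measurable $g\ge0$,

$$\mathbb E\sum_{(H,u)\in\Pi}g(H,u,\Pi)=\int\!\!\int_0^\infty\mathbb E\,g\big(H,u,\Pi\cup\{(H,u)\}\big)\,du\,\Lambda(dH).\tag{3}$$

## 3. Main Result

**Setting 1.** Fix $d\ge1$ and a norm of the form (1) on $\mathbb R^d$. The cube $\{0,1\}^d$ always carries the $\ell_1$ norm. Put

$$D_{N,n}=\min\{18\ln(en),\,34N\}.$$

**Theorem 1 (A Dimension-Free Embedding).** *In Setting 1 there is a map $F:\mathcal P(\mathbb R^d)\to L_1$ with the following properties, for all $\mu,\nu\in\mathcal P(\mathbb R^d)$.*

*(i)* **No Contraction:** $\|F(\mu)-F(\nu)\|_{L_1}\ge\mathcal W_1(\mu,\nu)$.

*(ii)* **Logarithmic Expansion:** *for every coupling $\pi$ of $\mu$ and $\nu$,*

$$\|F(\mu)-F(\nu)\|_{L_1}\le\sum_{(x,y)\in\operatorname{supp}\pi}\pi(x,y)\,\|x-y\|\Big(18+9\ln\frac1{\mu(x)\nu(y)}\Big).$$

*(iii)* **Arbitrary Weights:** *if $\mu$ and $\nu$ have at most $N$ atoms each, then $\|F(\mu)-F(\nu)\|_{L_1}\le34N\,\mathcal W_1(\mu,\nu)$.*

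*In particular, $F$ has distortion at most $D_{N,n}$ on $\mathcal P_{N,n}(\mathbb R^d)$, simultaneously for all $N$ and $n$.*

Together with the Khot–Naor bound, this settles (Q) up to a universal constant.

**Corollary 2 (The Optimal Distortion of Multisets).** *For the $\ell_1$ ground norm, $n\ge2$ and $d\ge2\log_2n$,*

$$\frac{\lfloor\log_2n\rfloor}{50}\le c_1\big(\mathcal M_n(\{0,1\}^d)\big)\le c_1\big(\mathcal M_n(\mathbb R^d)\big)\le18\ln(en).$$

The function $e^{-\mathcal W_1/r}$ is in general not a positive definite kernel. The next result determines how closely such a kernel can follow it.

**Corollary 3 (Optimal Kernels and Hashing).** *In Setting 1, for every $r>0$ there is a random hash function $\mathsf h$ on $\mathcal P(\mathbb R^d)$ such that $k_r(\mu,\nu)=\mathbb P[\mathsf h(\mu)=\mathsf h(\nu)]$ is positive definite and*

$$e^{-D_{N,n}\mathcal W_1(\mu,\nu)/r}\le k_r(\mu,\nu)\le e^{-\mathcal W_1(\mu,\nu)/r}\qquad\text{for all }\mu,\nu\in\mathcal P_{N,n}(\mathbb R^d).$$

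*Conversely, let $d\ge2\log_2n$. If for every $r>0$ some positive definite kernel on $\mathcal M_n(\{0,1\}^d)$ satisfies these bounds with $D$ in place of $D_{N,n}$, then $D\ge\lfloor\log_2n\rfloor/50$.*

The map $F$ has an infinite-dimensional target. On the cube, polynomially many coordinates suffice.

**Corollary 4 (An Efficient Version).** *A randomized algorithm, given only $n$ and $d$, constructs in time $\operatorname{poly}(n,d)$ a map $G:\mathcal M_n(\{0,1\}^d)\to\ell_1^K$ with $K=O(n^3d^5)$. The map can be evaluated in time $\operatorname{poly}(n,d)$. With probability at least $1-2^{-nd}$, it has distortion at most $108\ln(en)$ on all of $\mathcal M_n(\{0,1\}^d)$.*

For $m$ points in $\ell_1^K$ and fixed $\varepsilon\in(0,1)$, $O(1/\varepsilon)$-approximate near neighbour queries take time $m^\varepsilon$ and space $m^{1+\varepsilon}$, up to factors polynomial in $K$ and $\log m$ (Har-Peled, Indyk and Motwani, 2012). Composing with $G$ gives approximation $O(\varepsilon^{-1}\log n)$ for $\mathcal W_1$ within the same bounds.

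Our last two results show that Theorem 1 needs a nonlinear map, and that its logarithmic bound needs a restriction on the weights.

**Proposition 5 (Mean Pooling Is Not Dimension-Free).** *For every $\varphi:\{0,1\}^d\to L_1$, the map $\mu\mapsto\int\varphi\,d\mu$ has distortion at least $(\lfloor\log_2d\rfloor-4)/32$ on $\mathcal M_2(\{0,1\}^d)$.*

**Theorem 6 (The Price of Small Weights).** *Let $L\ge2$ be an integer. If $N\ge L^3+L+2$, $n\ge(2L^2)^L$ and $d\ge8^L$, then*

$$c_1\big(\mathcal P_{N,n}(\{0,1\}^d)\big)\ge L/64.$$

*Consequently, for $N\ge1$ and $16\le n\le\infty$,*

$$\min\Big\{N^{1/3},\frac{\log n}{\log\log n}\Big\}\ \lesssim\ \sup_d\,c_1\big(\mathcal P_{N,n}(\{0,1\}^d)\big)\ \lesssim\ \min\{N,\log n\},$$

*where the terms in $n$ are omitted if $n=\infty$.*

## 4. Unpacking the Embedding

This section reduces Theorem 1 to five lemmas, which are proved in Appendix A. The lower bounds are proved in Appendix B, and Corollaries 3 and 4 in Appendix C.

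### 4.1 Step 1 - Shared Cells, Private Landmarks

Let $U$ be uniform on $[0,1]$ and independent of $\Pi$, and write $\omega=(\Pi,U)$. For $j\in\mathbb Z$, the *cells of level $j$* are the cells at time $t_j=e^{j+U}$. Cells of different levels count as different, even if they coincide as sets. Each cell $C$ of level $j+1$ lies in a unique *parent* $\widehat C$ of level $j$.

Let $b(\mu)=\int z\,d\mu(z)$. If $\mu(C)>0$, define the *landmark* and the *displacement* of $C$ by

$$b_C(\mu)=\frac1{\mu(C)}\int_Cz\,d\mu(z),\qquad v_C(\mu)=b_C(\mu)-b_{\widehat C}(\mu).$$

If $\mu(C)=0$, put $v_C(\mu)=0$. The features of $\mu$ are

$$F_\omega(\mu)=\chi\big(b(\mu)\big)\ \oplus\ \bigoplus_C\mu(C)\,\chi\big(v_C(\mu)\big),\tag{4}$$

an element of an $\ell_1$-sum of copies of $L_1(\Lambda)$.

Almost surely, the support of $\mu$ lies in one cell at all sufficiently low levels, and is split into singletons at all sufficiently high levels. So only finitely many blocks of (4) are nonzero, and telescoping gives

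$$x=b(\mu)+\sum_{C\ni x}v_C(\mu)\qquad\text{for every }x\in\operatorname{supp}\mu.\tag{5}$$

To place all the $F_\omega$ in one space, enumerate $\Pi$ measurably. Label a cell of level $j$ by $j$ and the finite set of indices of the hyperplanes that separate it from $0$ by time $t_j$. The possible labels form a fixed countable set, and unused labels receive the zero block. Then (4) is jointly measurable in $\omega$, the label and the hyperplane. We let $F(\mu)$ be this function of all three variables, so that

$$\|F(\mu)-F(\nu)\|_{L_1}=\mathbb E\,\|F_\omega(\mu)-F_\omega(\nu)\|_{L_1}.$$

Since $F(\delta_0)=0$, the integrability of $F(\mu)$ will follow from the upper bound.

### 4.2 Step 2 - The Features Pay for a Transport Plan

By (2), the block of a cell $C$ pays $\|v_C(\mu)-v_C(\nu)\|$ for each unit of mass that $\mu$ and $\nu$ share in $C$. It pays the full displacement for each unit of surplus. In view of (5), this covers the cost of matching mass greedily from the finest cells upward.

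**Lemma 7 (No Contraction).** *For all $\mu,\nu$, almost surely $\|F_\omega(\mu)-F_\omega(\nu)\|_{L_1}\ge\mathcal W_1(\mu,\nu)$.*

The proof uses no bound on the diameters of the cells. Embeddings with fixed edge weights do need such a bound, and lose a factor $\log n$ in obtaining it.

### 4.3 Step 3 - One Logarithm Pays for All Scales

Let $\rho$ be a finitely supported positive measure of mass at most $1$, and let $x$ be an atom of $\rho$. Define

$$R_x^\rho(t)=\frac1{\rho(C_t(x))}\int_{C_t(x)}\|z-x\|\,d\rho(z),\qquad\kappa_\rho(x)=\min\Big\{\ln\frac1{\rho(x)},\ |\operatorname{supp}\rho|-1\Big\}.$$

The average radius $R_x^\rho(t)$ is exactly the rate at which the cell of $x$ loses relative mass. The cell never loses $x$ itself, so the radius cannot stay large for long.

**Lemma 8 (Total Radius).** $\displaystyle\int_0^\infty\mathbb E\,R_x^\rho(t)\,dt\le\kappa_\rho(x)$.

We need this estimate on the event that a cell boundary passes between $x$ and another point $y$. That event is correlated with the radius, but the correlation costs nothing.

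**Lemma 9 (Boundary Crossings).** *For every $y\ne x$ and $\beta\ge1$,*

$$\int_0^\infty\mathbb E\big[R_x^\rho(t)\,\mathbf 1\{\tau_{xy}\le\beta t\}\big]\,\frac{dt}t\le\beta\,\|x-y\|\,\kappa_\rho(x).$$

### 4.4 Step 4 - The Cost of Moving Mass

Fix $\rho\in\mathcal P(\mathbb R^d)$, and let $\sigma$ be a signed measure on $\operatorname{supp}\rho$. If $\rho(C)>0$, the derivative of the landmark of $C$ in the direction $\sigma$ is

$$\dot b_C(\sigma)=\frac1{\rho(C)}\int_C\big(z-b_C(\rho)\big)\,d\sigma(z).$$

Define

$$\Gamma_{\rho,j}(\sigma)=\sum_{\substack{C\text{ of level }j+1\\ \rho(C)>0}}\Big(|\sigma(C)|\,\|v_C(\rho)\|+\rho(C)\,\|\dot b_C(\sigma)-\dot b_{\widehat C}(\sigma)\|\Big)$$

and

$$\Gamma_\rho(\sigma)=\Big\|\int z\,d\sigma(z)\Big\|+\sum_{j\in\mathbb Z}\Gamma_{\rho,j}(\sigma).$$

These are random seminorms in $\sigma$, and they bound the speed at which the features change.

**Lemma 10 (Interpolation).** *Let $\mu_s=(1-s)\mu+s\nu$. Almost surely,*

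$$\|F_\omega(\mu)-F_\omega(\nu)\|_{L_1}\le\int_0^1\Gamma_{\mu_s}(\nu-\mu)\,ds.$$

**Lemma 11 (One Unit of Transport).** *For atoms $x,y$ of $\rho$,*

$$\mathbb E\,\Gamma_\rho(\delta_y-\delta_x)\le\|x-y\|\Big(1+\tfrac{17}2\big(\kappa_\rho(x)+\kappa_\rho(y)\big)\Big).$$

### 4.5 Step 5 - Proof of Theorem 1

Part (i) follows by taking expectations in Lemma 7.

For any coupling $\pi$ we have $\nu-\mu=\sum_{x,y}\pi(x,y)(\delta_y-\delta_x)$. Since $\Gamma_{\mu_s}$ is a seminorm, Lemmas 10 and 11 give

$$\|F(\mu)-F(\nu)\|_{L_1}\le\sum_{(x,y)\in\operatorname{supp}\pi}\pi(x,y)\|x-y\|\Big(1+\tfrac{17}2\int_0^1\big(\kappa_{\mu_s}(x)+\kappa_{\mu_s}(y)\big)\,ds\Big).$$

We have $\mu_s(x)\ge(1-s)\mu(x)$ and $\mu_s(y)\ge s\nu(y)$, while $\int_0^1\ln(1/s)\,ds=1$. The integral is therefore at most $2+\ln\frac1{\mu(x)\nu(y)}$, which proves (ii).

If both measures have at most $N$ atoms, then $\kappa_{\mu_s}\le2N-1$. The factor in parentheses is then at most $1+17(2N-1)\le34N$, and an optimal $\pi$ gives (iii). ∎

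## 5. Conclusion

Multisets of $n$ vectors admit data-independent $L_1$ features of distortion $O(\log n)$ in every dimension, and this order is optimal for the $\ell_1$ ground norm. Two questions remain. For $N$ atoms with arbitrary weights, we have only placed the exponent of the optimal distortion in $[1/3,1]$. We also do not know whether $\operatorname{poly}(n,d)$ coordinates achieve logarithmic distortion on all of $\mathcal M_n(\mathbb R^d)$, as they do on the cube.

## Appendix A. Proofs for the Main Result

### A.1 Proof of Lemma 7

Let $S=\operatorname{supp}\mu\cup\operatorname{supp}\nu$. Choose $J$ so that $S$ lies in one cell of level $-J$ and is split into singletons at level $J$. Go through the levels $J,J-1,\dots,-J$. In each cell, couple as much as possible of the still uncoupled mass of $\mu$ and $\nu$ in that cell.

Once $C$ has been processed, one of the two measures has no uncoupled mass left in $C$, and later steps add nothing to $C\times C$. The last step couples all remaining mass. The resulting coupling therefore satisfies, for every cell $C$,

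$$\pi(C\times C)=\min\{\mu(C),\nu(C)\},$$

and hence

$$\pi(C\times C^c)=(\mu(C)-\nu(C))_+,\qquad\pi(C^c\times C)=(\nu(C)-\mu(C))_+.$$

By (5), each $(x,y)\in\operatorname{supp}\pi$ satisfies

$$\|x-y\|\le\|b(\mu)-b(\nu)\|+\sum_C\big\|\mathbf 1_C(x)\,v_C(\mu)-\mathbf 1_C(y)\,v_C(\nu)\big\|.$$

Integrate against $\pi$. By the three identities above and (2), the term of $C$ integrates to exactly

$$\big\|\mu(C)\chi(v_C(\mu))-\nu(C)\chi(v_C(\nu))\big\|_{L_1}.$$

Thus the cost of $\pi$ is at most $\|F_\omega(\mu)-F_\omega(\nu)\|_{L_1}$. ∎

### A.2 Proof of Lemma 8

Let $A_0\supseteq A_1\supseteq\dots\supseteq A_k$ be sets containing $x$. We first note that

$$\sum_{i<k}\Big(1-\frac{\rho(A_{i+1})}{\rho(A_i)}\Big)\le\kappa_\rho(x).\tag{6}$$

Indeed, $1-\alpha\le\ln(1/\alpha)$ bounds the sum by $\ln(\rho(A_0)/\rho(A_k))\le\ln(1/\rho(x))$. Also, each term is at most $1$, and at most $|\operatorname{supp}\rho|-1$ terms are nonzero.

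Let $C_{u-}(x)$ be the cell of $x$ determined by the arrivals strictly before time $u$, and put

$$g(H,u,\Pi)=\frac{\rho\big(\{z\in C_{u-}(x):H\text{ separates }z\text{ from }x\}\big)}{\rho(C_{u-}(x))}.$$

For $(H,u)\in\Pi$, this is the fraction of its mass that the cell of $x$ loses at time $u$. So (6) gives $\sum_{(H,u)\in\Pi}g(H,u,\Pi)\le\kappa_\rho(x)$ almost surely.

Adding $(H,u)$ to $\Pi$ does not change $C_{u-}(x)$, and for fixed $u$ this cell almost surely equals $C_u(x)$. The hyperplanes separating $z$ from $x$ have measure $\|z-x\|$. Therefore

$$\int\mathbb E\,g\big(H,u,\Pi\cup\{(H,u)\}\big)\,\Lambda(dH)=\mathbb E\,R_x^\rho(u).$$

Integrating over $u$ and applying (3) gives

$$\int_0^\infty\mathbb E\,R^\rho_x(u)\,du=\mathbb E\sum_{(H,u)\in\Pi}g(H,u,\Pi)\le\kappa_\rho(x).\qquad∎$$

### A.3 Proof of Lemma 9

Let $\mathcal H$ be the set of hyperplanes separating $x$ from $y$, so that $\Lambda(\mathcal H)=\|x-y\|$. Let $\rho^H$ be the restriction of $\rho$ to the side of $H$ containing $x$. Then $\kappa_{\rho^H}(x)\le\kappa_\rho(x)$.

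Fix $t$, and bound $\mathbf 1\{\tau_{xy}\le\beta t\}$ by the number of points of $\Pi$ in $\mathcal H\times(0,\beta t]$. Adding a point $(H,u)$ to $\Pi$ turns $R_x^\rho(t)$ into $R_x^{\rho^H}(t)$ if $u\le t$, and leaves it unchanged if $u>t$. Hence (3) yields

$$\mathbb E\big[R_x^\rho(t)\,\mathbf 1\{\tau_{xy}\le\beta t\}\big]\le\int_{\mathcal H}\Big(t\,\mathbb E R_x^{\rho^H}(t)+(\beta-1)\,t\,\mathbb E R_x^\rho(t)\Big)\Lambda(dH).$$

Divide by $t$, integrate over $t$, and apply Lemma 8 to $\rho^H$ and to $\rho$. ∎

### A.4 Proof of Lemma 10

For $0<s<1$, the support of $\mu_s$ is $S=\operatorname{supp}\mu\cup\operatorname{supp}\nu$. Cells that miss $S$ contribute nothing. For a cell $C$ meeting $S$, the functions $w(s)=\mu_s(C)$ and $v(s)=v_C(\mu_s)$ are smooth on $(0,1)$. With $\sigma=\nu-\mu$ and $\rho=\mu_s$, their derivatives are

$$w'(s)=\sigma(C),\qquad v'(s)=\dot b_C(\sigma)-\dot b_{\widehat C}(\sigma).$$

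The block $\Psi(s)=w(s)\chi(v(s))$ satisfies

$$\|\Psi(s)-\Psi(s')\|_{L_1}\le|w(s)-w(s')|\,\|v(s)\|+w(s')\,\|v(s)-v(s')\|.$$

Summing over partitions of $[\varepsilon,1-\varepsilon]$ whose mesh tends to zero gives

$$\|\Psi(\varepsilon)-\Psi(1-\varepsilon)\|_{L_1}\le\int_0^1\big(|w'|\,\|v\|+w\,\|v'\|\big)\,ds.$$

The block is continuous at $s=0$. This is clear if $\mu(C)>0$, and otherwise $\|\Psi(s)\|_{L_1}\le w(s)\operatorname{diam}S\to0$. The same holds at $s=1$, so we may let $\varepsilon\to0$.

Now sum over $C$. The first block of (4) contributes $\|b(\mu)-b(\nu)\|=\|\int z\,d\sigma\|$, which is the remaining term of $\Gamma_{\mu_s}(\sigma)$. ∎

### A.5 Proof of Lemma 11

Assume $x\neq y$. We drop $\rho$ from the notation for landmarks, radii and $\kappa$. For $z\in\{x,y\}$, put

$$\alpha_j(z)=\frac{\rho(C_{t_{j+1}}(z))}{\rho(C_{t_j}(z))}.$$

**Levels before the separation.** Suppose that $\tau_{xy}>t_{j+1}$. Then $x$ and $y$ share a cell $C$ of level $j+1$, with parent $P$, and $\alpha_j(x)=\alpha_j(y)=:\alpha$. The measure $\sigma=\delta_y-\delta_x$ gives mass zero to every cell of level $j+1$. Moreover,

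$$\dot b_C(\sigma)=\frac{y-x}{\rho(C)},\qquad\dot b_P(\sigma)=\frac{y-x}{\rho(P)},$$

and the derivatives of all other landmarks at these two levels vanish.

So $C$ contributes $(1-\alpha)\|x-y\|$ to $\Gamma_{\rho,j}(\sigma)$. The other children of $P$ have total mass $(1-\alpha)\rho(P)$, so together they contribute the same amount. No other cell contributes. By (6),

$$\sum_{j:\ \tau_{xy}>t_{j+1}}\Gamma_{\rho,j}(\delta_y-\delta_x)\le\|x-y\|\big(\kappa(x)+\kappa(y)\big).\tag{7}$$

**Levels after the separation.** If $\tau_{xy}\le t_{j+1}$, we use

$$\Gamma_{\rho,j}(\delta_y-\delta_x)\le\Gamma_{\rho,j}(\delta_x)+\Gamma_{\rho,j}(\delta_y).$$

Fix $z\in\{x,y\}$. Let $C$ be its cell of level $j+1$, let $P$ be the parent, and let $\alpha=\alpha_j(z)$. Again only the children of $P$ contribute, and

$$\Gamma_{\rho,j}(\delta_z)=\underbrace{\|b_C-b_P\|+\|(z-b_C)-\alpha(z-b_P)\|}_{\text{the cell }C}+\underbrace{(1-\alpha)\|z-b_P\|}_{\text{its siblings}}.$$

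By the triangle inequality and the convexity of the norm,

$$\Gamma_{\rho,j}(\delta_z)\le2\|z-b_P\|+2\|z-b_C\|\le2R_z(t_j)+2R_z(t_{j+1}).$$

Summing over $j$ and shifting the index in the second term gives

$$\sum_{j:\ \tau_{xy}\le t_{j+1}}\Gamma_{\rho,j}(\delta_z)\le2\sum_{j\in\mathbb Z}R_z(t_j)\big(\mathbf 1\{\tau_{xy}\le et_j\}+\mathbf 1\{\tau_{xy}\le t_j\}\big).$$

Every measurable $g\ge0$ satisfies $\mathbb E_U\sum_jg(e^{j+U})=\int_0^\infty g(t)\,dt/t$, and $U$ is independent of $\Pi$. Lemma 9, applied with $\beta=e$ and $\beta=1$, therefore gives

$$\mathbb E\sum_{j:\ \tau_{xy}\le t_{j+1}}\Gamma_{\rho,j}(\delta_z)\le2(e+1)\,\|x-y\|\,\kappa(z).\tag{8}$$

Add (7), the bounds (8) for $z=x$ and $z=y$, and the first term $\|x-y\|$ of $\Gamma_\rho$. The lemma follows because $2e+3<17/2$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Corollary 2

The upper bound is Theorem 1. For the lower bound we follow Khot and Naor (2006). An $L_1$ distance is a squared Hilbert distance, as one sees by applying the one-dimensional map $\chi$ pointwise. So it suffices to prove the following.

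**Claim.** *Let $d\ge2\log_2n$. If a Hilbert-valued map $g$ satisfies $\mathcal W_1(\mu,\nu)\le\|g(\mu)-g(\nu)\|^2\le D\,\mathcal W_1(\mu,\nu)$ on $\mathcal M_n(\{0,1\}^d)$, then $D\ge\lfloor\log_2n\rfloor/50$.*

Put $k=2\lfloor\log_2n\rfloor$ and work in a subcube $\mathbb F_2^k$. We may assume $k\ge100$, since $D\ge1$.

At most $2^{0.47k}$ vectors have weight at most $k/10$. A random subspace of dimension $k/2$ contains a given nonzero vector with probability less than $2^{-k/2}$. Hence there is a subspace $B$ of dimension $k/2$ such that every nonzero vector of $B^\perp$ has weight greater than $k/10$. The same count shows that at most a fraction $2^{-0.03k}\le1/2$ of the cube lies within distance $k/10$ of $B$. So a uniform point has expected distance at least $k/20$ from $B$.

Define

$$\mu_x=\frac1n\Big(\sum_{z\in B}\delta_{x+z}+(n-|B|)\delta_0\Big).$$

Then $\mathcal W_1(\mu_x,\mu_y)=\frac{|B|}n\operatorname{dist}(x+y,B)$. The function $f(x)=\sqrt{n/|B|}\,g(\mu_x)$ is $B$-periodic, so its Fourier transform is supported on $B^\perp$. For independent uniform $x$ and $y$, Parseval's identity gives

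$$kD\ge\sum_{i=1}^k\mathbb E\|f(x)-f(x+\mathbf e_i)\|^2=4\sum_S|S|\,\|\hat f(S)\|^2\ge\frac k5\,\mathbb E\|f(x)-f(y)\|^2\ge\frac{k^2}{100}.$$

Thus $D\ge k/100$. ∎

### B.2 Proof of Proposition 5

Suppose the map is noncontracting with expansion at most $D$. Applying it to point masses shows that $\varphi$ is $D$-Lipschitz.

For $k\ge1$, put each coordinate independently into a set $A$ with probability $2^{-k}$, into a set $B$ with probability $2^{-k}$, and otherwise into neither. Identify sets with vectors in $\mathbb F_2^d$, let $x$ be uniform, and write

$$\square_kf=f(x)-f(x+A)-f(x+B)+f(x+A+B).$$

If $f$ is $\{0,1\}$-valued, then $\square_kf$ is an integer. Therefore

$$\mathbb E|\square_kf|\le\mathbb E(\square_kf)^2=16\sum_S\hat f(S)^2\,\mathbb P\big[|S\cap A|\text{ and }|S\cap B|\text{ are odd}\big].$$

The probability is at most $\min\{1,4^{-k}|S|^2\}$, and $\sum_{k\ge1}2^k\min\{1,4^{-k}|S|^2\}\le4|S|$. It follows that

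$$\sum_{k\ge1}2^k\,\mathbb E|\square_kf|\le64\sum_S|S|\hat f(S)^2=16\sum_{i=1}^d\mathbb E|f(x)-f(x+\mathbf e_i)|.$$

Integrating over the level sets $\{f>\theta\}$ extends the inequality between the outer terms to all real $f$. Integrating over the measure space underlying $L_1$ then gives

$$\sum_{k\ge1}2^k\,\mathbb E\|\square_k\varphi\|_{L_1}\le16\,dD.\tag{9}$$

The multisets $\frac12(\delta_x+\delta_{x+A+B})$ and $\frac12(\delta_{x+A}+\delta_{x+B})$ are at distance $\min(|A|,|B|)$. Hence $\|\square_k\varphi\|_{L_1}\ge2\min(|A|,|B|)$. If $2^{-k}d\ge16$, Chebyshev's inequality shows that both sets have size at least $2^{-k}d/2$ with probability at least $1/2$. So each $k\le\lfloor\log_2d\rfloor-4$ contributes at least $d/2$ to the left side of (9). ∎

### B.3 Proof of Theorem 6

We need the following form of Talagrand's (1993) inequality, and include his inductive proof. For $B\subseteq\{0,1\}^m$ and $q\in B$, let $s_B(q)$ be the number of neighbours of $q$ outside $B$. Set $s_B=0$ off $B$.

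**Lemma 12 (Talagrand).** *If $B$ has density $\beta$, then $\mathbb E\sqrt{s_B}\ge\beta(1-\beta)$.*

*Proof.* The case $m=0$ is trivial. Let $B_0,B_1$ be the sections of $B$ along the last coordinate, with densities $\beta_0\le\beta_1$ without loss of generality. Put $\gamma=\beta_1-\beta_0$ and $V_i=\beta_i(1-\beta_i)$.

We have $s_B(\cdot,0)\ge s_{B_0}$ and $s_B(\cdot,1)=s_{B_1}+\mathbf 1_{B_1\setminus B_0}$. By the convexity of the Euclidean norm on $\mathbb R^2$ and the induction hypothesis,

$$\mathbb E\sqrt{s_B(\cdot,1)}\ge\sqrt{V_1^2+\gamma^2}\ge V_1+\gamma^2/2,$$

where the last step uses $V_1\le1/4$ and $\gamma\le1$. Hence $\mathbb E\sqrt{s_B}\ge(V_0+V_1)/2+\gamma^2/4=\beta(1-\beta)$. ∎

Put $m=L^2$. Suppose, for a contradiction, that some $\Phi:\mathcal P_{N,n}(\{0,1\}^d)\to L_1$ is noncontracting and has expansion at most $L/64$. Write $\mathsf d(\mu,\nu)=\|\Phi(\mu)-\Phi(\nu)\|_{L_1}$.

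For $0\le j\le L$, let $w_j=(2m)^{-j}$ and $\ell_j=8^L2^{-j}$. A *move of order $j$* is a pair of probability measures $(\rho+w_j\delta_x,\ \rho+w_j\delta_y)$ such that:

- the masses of $\rho$ are nonnegative integer multiples of $w_j$;
- $\|x-y\|_1=\ell_j$;
- $|\operatorname{supp}\rho\cup\{x,y\}|\le2+j(m+1)$.

Both measures lie in $\mathcal P_{N,n}$, and their $\mathcal W_1$-distance is $w_j\ell_j$. The *stretch* of the move is their $\mathsf d$-distance divided by $w_j\ell_j$. Every stretch lies in $[1,L/64]$.

**Lemma 13 (Stretch Amplification).** *If $j<L$ and some move of order $j$ has stretch $\Sigma$, then some move of order $j+1$ has stretch at least $\Sigma+\frac1{32}-\frac\Sigma{\sqrt m}$.*

Moves of order $0$ exist because $d\ge8^L$. Since $\Sigma/\sqrt m\le1/64$, applying Lemma 13 a total of $L$ times produces a stretch of at least $1+L/64$. This contradiction proves the first assertion of Theorem 6. The second follows from Theorem 1 and the largest admissible choice of $L$; if no $L\ge2$ is admissible, the lower bound is trivial.

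*Proof of Lemma 13.* Let the given move be $(\rho+w\delta_x,\rho+w\delta_y)$, with $w=w_j$. Write $\ell=\ell_j$ and $\eta=w_{j+1}=w/(2m)$.

**Step 1 - Midpoints.** The number $\ell$ is a power of two, and $\ell\ge2\cdot4^L\ge m+2$. Index the $\ell$ coordinates on which $x$ and $y$ differ by $\mathbb F_2^{\log_2\ell}$, and choose $m+1$ distinct nonzero linear forms on this space. For $0\le i\le m$, obtain $a_i$ from $x$ by flipping the coordinates on which the $i$-th form equals $1$. The points $a_i$ are at distance $\ell/2$ from $x$, from $y$ and from each other.

**Step 2 - A Random Geodesic.** For an integer $0\le t\le4m$ and $q\in\{0,1\}^m$ of weight $|q|\le\min(t,4m-t)$, define the state

$$\mu_{t,q}=\rho+\eta\Big(\big(2m-\lceil\tfrac{t+|q|}2\rceil\big)\delta_x+\big((t-|q|)\bmod2\big)\delta_{a_0}+\sum_{i=1}^mq_i\delta_{a_i}+\lfloor\tfrac{t-|q|}2\rfloor\delta_y\Big).$$

The coefficients in the large parentheses are nonnegative and sum to $2m$. The states $\mu_{0,0}$ and $\mu_{4m,0}$ are the two ends of the given move.

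A *step* goes from a state $(t,q)$ to a state $(t+1,q')$, where $q'$ differs from $q$ in at most one bit. It has one of three effects:

- Turning bit $i$ on carries mass $\eta$ from $x$ to $a_i$.
- Turning bit $i$ off carries mass $\eta$ from $a_i$ to $y$.
- Keeping $q$ carries mass $\eta$ from $x$ to $a_0$, or from $a_0$ to $y$.

So each step is a move of order $j+1$. Let $\Sigma'$ be the largest stretch of a step.

Define a random path $(t,Q_t)_{0\le t\le4m}$ as follows. Choose $Q_m$ uniformly, and reach it from $Q_0=0$ by setting its bits in order. In each of the next $2m$ steps, keep $Q_t$ with probability $1/2$, and otherwise flip a uniformly chosen bit. In the last $m$ steps, clear the bits in order. The total $\mathsf d$-length $\mathcal L$ of the path satisfies

$$\mathcal L\le4m\cdot\Sigma'\eta\ell/2=\Sigma'w\ell.$$

**Step 3 - An Inequality for Cuts.** Let $q,q'$ be independent and uniform in $\{0,1\}^m$, and let $\mathsf d_0=\mathsf d(\mu_{0,0},\mu_{4m,0})$. We claim that

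$$\sum_{t=m}^{3m-1}\mathbb E\,\mathsf d(\mu_{t,q},\mu_{t,q'})\le4\sqrt m\,\mathsf d_0+4m\,(\mathbb E\mathcal L-\mathsf d_0).\tag{10}$$

Both sides are linear in $\mathsf d$. On a finite set, an $L_1$ metric is a nonnegative combination of cut metrics $|f(\cdot)-f(\cdot)|$ with $f$ taking values in $\{0,1\}$ (Deza and Laurent, 1997). It is therefore enough to treat one such function $f(t,q)$ of the states.

Replacing $f$ by $1-f$ if necessary, assume $f(0,0)\le f(4m,0)$. Let $T^\uparrow$ and $T^\downarrow$ count the steps of the path on which $f$ rises and falls. For the cut metric of $f$,

$$T^\uparrow=\mathsf d_0+T^\downarrow,\qquad\mathcal L=\mathsf d_0+2T^\downarrow.$$

Fix $m\le t<3m$, and let $B=\{z:f(t,z)=0\}$ have density $\beta$. The point $Q_{t+1}$ is uniform. Given $Q_{t+1}=z$, the point $Q_t$ equals $z$ with probability $1/2$, and equals each neighbour of $z$ with probability $1/(2m)$. For $z\in B$ there are two cases:

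- If $f(t+1,z)=0$, then $f$ falls at this step with conditional probability $s_B(z)/(2m)\ge\sqrt{s_B(z)}/(2m)$.
- If $f(t+1,z)=1$, then $f$ rises at this step with conditional probability at least $1/2\ge\sqrt{s_B(z)}/(2\sqrt m)$.

Together with Lemma 12, this gives

$$\mathbb E|f(t,q)-f(t,q')|=2\beta(1-\beta)\le2\,\mathbb E\sqrt{s_B}\le4m\,\mathbb P[\text{fall}]+4\sqrt m\,\mathbb P[\text{rise}].$$

Summing over $t$ bounds the left side of (10) by

$$4m\,\mathbb ET^\downarrow+4\sqrt m\,\mathbb ET^\uparrow\le4\sqrt m\,\mathsf d_0+8m\,\mathbb ET^\downarrow,$$

which is the right side of (10).

**Step 4 - Comparison with $\mathcal W_1$.** The signed measure $\mu_{t,q}-\mu_{t,q'}$ is supported on an $(\ell/2)$-separated set. Testing it against $\ell/4$ times its sign, which is $1$-Lipschitz on that set, gives

$$\mathcal W_1(\mu_{t,q},\mu_{t,q'})\ge\tfrac14\eta\ell\,\|q-q'\|_1.$$

The right side has mean $\eta\ell m/8=w\ell/16$. As $\Phi$ is noncontracting, the left side of (10) is at least $mw\ell/8$. Substituting $\mathsf d_0=\Sigma w\ell$ and $\mathbb E\mathcal L\le\Sigma'w\ell$ yields

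$$\frac m8\le4\sqrt m\,\Sigma+4m(\Sigma'-\Sigma).$$

Dividing by $4m$ proves the lemma. ∎

## Appendix C. Proofs of the Applications

### C.1 Proof of Corollary 3

Each $F_\omega(\mu)$ is a nonnegative function on a fixed $\sigma$-finite measure space. Let

$$A_\omega(\mu)=\{(\xi,u):0<u<F_\omega(\mu)(\xi)\}.$$

The symmetric difference of $A_\omega(\mu)$ and $A_\omega(\nu)$ has measure $\|F_\omega(\mu)-F_\omega(\nu)\|_{L_1}$.

Draw an independent Poisson process $\Xi$ of intensity $1/r$ on the pairs $(\xi,u)$, and let $\mathsf h(\mu)=\Xi\cap A_\omega(\mu)$, which is almost surely a finite set. Then

$$k_r(\mu,\nu)=\mathbb E\exp\big(-\|F_\omega(\mu)-F_\omega(\nu)\|_{L_1}/r\big).$$

Lemma 7 gives the upper bound. Jensen's inequality and Theorem 1 give the lower bound. The kernel is positive definite because it is an average of indicators of equivalence relations.

For the converse, the two bounds force $k_r(\mu,\mu)=1$. Hence $r(1-k_r)$ is a squared Hilbert distance, and

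$$r\big(1-e^{-\mathcal W_1/r}\big)\le r(1-k_r)\le D\,\mathcal W_1.$$

The set $\mathcal M_n(\{0,1\}^d)$ is finite. So for any $\varepsilon\in(0,1)$, the left side is at least $(1-\varepsilon)\mathcal W_1$ on all pairs once $r$ is large. The Claim in Appendix B.1 gives $D/(1-\varepsilon)\ge\lfloor\log_2n\rfloor/50$, and we let $\varepsilon\to0$. ∎

### C.2 Proof of Corollary 4

**A Sparse Vector.** On the cube, coordinate $i$ is first cut at a time $E_i$, and the $E_i$ are independent exponentials of rate $1$. The cells of level $j$ are determined by the coordinates with $E_i\le t_j$. Only the at most $d$ levels at which this set of coordinates grows can have nonzero blocks.

All that matters about $\omega$ is therefore the ordered partition of the coordinates according to $\lceil\ln E_i-U\rceil$. Using polynomially many bits of precision, this partition can be sampled in polynomial time with exponentially small total variation error.

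Label the relevant cells by their partial assignments in $\{0,1,*\}^d$, and give the first block of (4) the label $*\cdots*$. Replace each block $\frac kn\chi(v)$ by

$$\tfrac1n(\underbrace{v,\dots,v}_{k},0,\dots,0)\in(\mathbb R^d)^n.$$

By (2), this preserves all distances. The resulting vector $G_\omega(\mu)$ has at most $nd(d+1)$ nonzero entries and $\ell_1$ norm at most $d(d+1)$. Its nonzero entries can be listed in polynomial time.

**Hashing the Coordinates.** Put $s=2nd(d+1)$. Hash the coordinates pairwise independently into $B$ buckets, where $B\in[2s,4s]$ is a power of two. Let $A$ be the linear map that adds the entries in each bucket.

We always have $\|Az\|_1\le\|z\|_1$. If $z$ has at most $s$ nonzero entries, each is alone in its bucket with probability at least $1/2$, so $\mathbb E\|Az\|_1\ge\|z\|_1/2$. For $\mu\ne\nu$, the variable $Z=\|AG_\omega(\mu)-AG_\omega(\nu)\|_1$ thus lies in $[0,2d(d+1)]$ and satisfies

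$$\frac1{2n}\le\frac12\mathcal W_1(\mu,\nu)\le\mathbb EZ\le18\ln(en)\,\mathcal W_1(\mu,\nu).$$

**Averaging.** Let $G$ be the concatenation of $T$ independent copies of $\frac4TAG_\omega$. By the Chernoff bound, the average of $T$ copies of $Z$ leaves $[\frac12\mathbb EZ,\frac32\mathbb EZ]$ with probability at most

$$2\exp\Big(-\frac{T}{48\,nd(d+1)}\Big).$$

There are at most $4^{nd}$ pairs $(\mu,\nu)$. So a suitable $T=O(n^2d^3)$ makes the total failure probability, including the sampling error, at most $2^{-nd}$. Outside this event, all pairs satisfy

$$\mathcal W_1(\mu,\nu)\le\|G(\mu)-G(\nu)\|_1\le108\ln(en)\,\mathcal W_1(\mu,\nu).$$

The number of coordinates is $TB=O(n^3d^5)$. ∎
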